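# Non-negative Decoding of InfoNCE-Optimal Embeddings: Exact Recovery Where Dense Retrieval Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval embeddings are usually trained with the InfoNCE loss and queried by inner product. Okajima et al. recently found that the same frozen embeddings often retrieve better under non-negative elastic net (NNN) decoding, a rule they were never trained for. We identify a mechanism for this by studying minimizers of the full-softmax InfoNCE loss, for queries with $k$ relevant documents out of $N$.

For every document index and every temperature, a centered form of NNN decoding narrows the relevant set down to two candidates, provided that some query vector could retrieve it at all. The decoder has no parameter to tune. Its first candidate is correct whenever dense retrieval is correct, whenever the relevant documents form a face of the corpus polytope, and whenever no softmax weight exceeds $1/k$.

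Inner-product scoring cannot match this. Let $k$ be large, $N\ge k^4$, and the inverse temperature at most $c\sqrt k$. On every index of unit vectors whose mean has norm at most $0.9$, it needs dimension $\Omega(k^2\log N/\log k)$ to retrieve all $k$-sets from InfoNCE-optimal queries. Dimension $2k$ suffices for the centered decoder.

A gap remains in unlimited dimension. In a symmetric topic model with $k\ge3$, large $N$, and all embeddings trained to global optimality, there is a window of temperatures in which dense retrieval has recall $2/k$ on every query. In the same window, the unmodified NNN decoder is exact on every query with one pair of hyperparameters.

## 1 Introduction

Search engines, retrieval-augmented models and tool-using agents commonly rely on a bi-encoder, which embeds queries and documents in one vector space (Karpukhin et al., 2020). The encoder is trained with the InfoNCE loss (van den Oord et al., 2018), which rewards large inner products between a query and its relevant documents. At test time, the $k$ documents with the largest inner products are returned. The training loss and the retrieval rule appear to be made for each other.

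The experiments of Okajima, Ida, Yoshida and Nakamura (2026) call this into question. Their NNN decoder expresses the query embedding as a sparse non-negative combination of document embeddings. On embeddings fine-tuned with InfoNCE and then frozen, it raised completeness at rank five by 6 to 10.5 points on four tool retrieval benchmarks. Nothing in the loss explicitly asks the query to be such a combination.

Their theory does not account for this finding. It shows that a query solved by dense retrieval is also solved by NNN decoding, with hyperparameters chosen using the answer, and it gives a three-document example of a strict gain. Training plays no role in either statement. It is therefore unclear whether NNN decoding repairs imperfect training, or whether inner-product scoring is the wrong rule even for perfectly trained embeddings.

We show that the second possibility occurs. An InfoNCE-optimal query embedding points from a softmax average of the corpus to the centroid of its relevant documents. Ranking documents along this direction can give the wrong answer. The softmax average is computable at test time, however, and a non-negative linear program can follow the direction from that average to the centroid.

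### 1.1 Contributions

All results concern the full-softmax loss, with embeddings treated as free vectors.

1. **Recovery on any index (Theorem 1).** A centered NNN decoder lists every retrievable relevant set among two candidates. Its first candidate is correct whenever dense retrieval is, and in two further general situations. Theorem 5 gives a version for approximately trained queries, assuming a margin and a softmax that is not concentrated.
2. **A nearly tight dimension gap (Theorem 2, Proposition 3).** Take $k$ large, $N\ge k^4$, inverse temperature at most $c\sqrt k$, and a document mean of norm at most $0.9$. Dense retrieval of all $k$-sets from trained queries requires dimension $k^2\log N$, up to a factor $O(\log k)$. Centered decoding works in dimension $2k$.
3. **A separation after end-to-end training (Theorem 4).** We find the global optimum of InfoNCE in a large symmetric topic model, in any dimension $d\ge N$. As the temperature decreases, the unmodified NNN decoder starts to succeed at the same threshold at which decoding becomes possible at all. Dense retrieval starts to succeed at a strictly later threshold.

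### 1.2 Related Works

**Capacity of dense retrieval.** Weller et al. (2026) asked which relevance patterns a given dimension can represent. With freely chosen queries, dimension $2k$ realizes all $k$-sets (Wang et al., 2026), and dimension $\Theta(k\log(N/k))$ realizes them with the optimal order of margin (Bangachev et al., 2026). The latter work also observes that InfoNCE training needs much larger dimensions in experiments. Wikum et al. (2026) show that good query encoders can be computationally hard to learn. The obstruction studied here is different, since it remains when learning is perfect.

**Sparse recovery and linear readout.** The connection between faces of polytopes and non-negative recovery is due to Donoho and Tanner (2005). Hsu et al. (2009) train a regressor to predict a sum of label vectors and then apply sparse recovery. We show that InfoNCE supplies such a code without being designed to.

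The closest lower bound is that of Garg, Kleinberg and Peng (2026). They prove that linear readout of a *linear* encoding of $k$-sparse vectors needs dimension $\Omega(k^2\log(N/k)/\log k)$. InfoNCE encodes a set nonlinearly, so their theorem does not apply here. We borrow its final step, which combines an independent set with a rank bound of Alon (2003).

**Minimizers of softmax losses.** With unrestricted scores, our loss is consistent for precision at $k$ (Menon et al., 2019), so the failures below come from the constraints on the embeddings. Our starting identity is the classical moment condition of regularized maximum entropy (Dudík et al., 2007). Haim et al. (2022) use stationarity conditions in a related spirit to reconstruct training data.

Convex relaxations of free-embedding training appear in Fang et al. (2021). Li et al. (2024) find that balanced multi-label features become scaled averages of label vectors, and Robinson et al. (2021) relate temperature to feature suppression. These works do not compare inner-product scoring with joint decoding.

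### 1.3 Preliminaries

An *index* is a matrix $U=[u_1,\dots,u_N]\in\mathbb R^{d\times N}$ with unit columns. For $A\subseteq[N]$, let $c_A$ be the mean of $\{u_j\}_{j\in A}$, and put $\bar u=c_{[N]}$. A relevant set $S$ has size $k<N$, and $\pi_S$ is the uniform distribution on it. We write $w(A)=\sum_{j\in A}w_j$ and
$$\Delta_k=\{w\in\mathbb R^N:\ 0\le w_j\le 1/k,\ w([N])=1\}.$$
Unmarked norms are Euclidean or operator norms. The letters $c,C$ without subscripts denote positive absolute constants.

## 2 Theoretical Analysis

We first describe what training produces and define three decoders. We then state the main results with proof outlines. Complete proofs are in Appendix A.

### 2.1 Trained embeddings and their decoders

**Trained queries.** At inverse temperature $\beta>0$, define the softmax weights and the softmax mean
$$p_j(v)=\frac{e^{\beta u_j^\top v}}{\sum_l e^{\beta u_l^\top v}},\qquad m(v)=Up(v).$$
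The InfoNCE loss of a query with relevant set $S$ is
$$\ell_S(v)=-\frac1k\sum_{i\in S}\log p_i(v)=-\beta v^\top c_S+\log\sum_j e^{\beta u_j^\top v}.\tag{1}$$
We call $v$ *trained for $S$* if it minimizes (1) over the unit ball. Since $\nabla\ell_S(v)=\beta(m(v)-c_S)$, this holds exactly when
$$c_S-m(v)=\mu v\quad\text{for some }\mu\ge0\text{ with }\mu(1-\|v\|)=0.\tag{2}$$

**Retrievable sets.** A set $S$ is *retrievable with margin $\gamma>0$* if some unit vector $h$, called a witness, satisfies
$$\min_{i\in S}h^\top u_i\ge\max_{j\notin S}h^\top u_j+\gamma.$$
These are the sets that an ideal query encoder could retrieve by inner product. If $h^\top u_i$ is also constant on $S$, we call $S$ a *face with margin $\gamma$*.

For a face, $m(v)\neq c_S$, so trained queries have unit norm, as in training with cosine similarity. The proofs of Theorems 2 and 4 also cover training on the unit sphere.

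**Dense retrieval.** Dense retrieval succeeds on $v$ if $\min_{i\in S}u_i^\top v>\max_{j\notin S}u_j^\top v$.

**NNN decoder.** The decoder of Okajima et al. (2026) returns the support of
$$\operatorname*{arg\,min}_{w\ge0}\ \tfrac12\|Uw-v\|^2+\lambda_1\|w\|_1+\tfrac{\lambda_2}2\|w\|^2.\tag{3}$$

**Centered decoder.** We introduce the linear program
$$\text{maximize } t\quad\text{subject to}\quad Uw=m(v)+tv,\quad w\in\Delta_k,\quad t\ge0,\tag{4}$$
and return the support of $w$.

For $t>0$, the substitution $w'=w/t$ turns (4) into minimizing $\|w'\|_1$ subject to
$$\sum_jw_j'\,(u_j-m(v))=v,\qquad 0\le w'_j\le\|w'\|_1/k.$$
Apart from the cap on each coefficient, this is the limit $\lambda_2=0$, $\lambda_1\to0$ of (3), applied to documents centered at $m(v)$.

### 2.2 Main results

**Theorem 1.** *Let $U$ be any index and $\beta>0$. Let $S$ be retrievable and let $v$ be trained for $S$. Then $w=\pi_S$ is the unique optimal weight vector of (4) if any of the following holds:*

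- *(a) dense retrieval succeeds on $v$;*
- *(b) $S$ is a face;*
- *(c) $\max_jp_j(v)\le1/k$.*

*In every case, $\pi_S$ is the unique optimal weight vector either of (4) or of the same program with $t$ minimized.*

**Theorem 2.** *Let $k$ exceed an absolute constant, $N\ge k^4$, and $0<\beta\le\sqrt k/1400$. Let $U$ be an index with $\|\bar u\|\le0.9$. If, for every $k$-set $S$, dense retrieval succeeds on a query trained for $S$, then*
$$d\ge c\,\frac{k^2\log N}{\log k}.$$
*When $d\ge k$, the condition on $\bar u$ holds for every index obtained by minimizing the average of (1) over all $k$-sets, jointly in the documents and the queries.*

**Proposition 3.** *Let $N\ge2k$.*

- *(a) There is an index with $d=2k$ and $\bar u=0$ in which every $k$-set is a face.*
- *(b) There is an index with $d\le Ck\log(eN/k)$ in which every $k$-set is a face with margin $c/\sqrt k$. On this index, dense retrieval succeeds on all trained queries once $\beta\ge C\sqrt k\log N$.*
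- *(c) There is an index with $d\le Ck^2\log N$ on which dense retrieval succeeds on all trained queries, for every $\beta>0$.*

Thus both the dimension bound and the temperature range of Theorem 2 are optimal up to logarithmic factors.

The next result removes the limit on dimension. Consider $n$ topics of $n$ documents each, so that $N=n^2$, and fix integers $2\le a<k$. A query needs $a$ documents from one *main* topic and one document from each of $k-a$ distinct *side* topics. There is one query for every such set $S$. End-to-end training minimizes the average of $\ell_S(v_S)$ over the index $U$ and all query vectors $v_S$ in the unit ball.

**Theorem 4.** *Fix $a,k$ and $\kappa>0$, and let $\beta=\kappa\log n$ and $d\ge N$. For all large $n$, the global minimizer is unique up to an orthogonal map and consists of unit vectors. It has the following properties.*

- *(i) If $\kappa<\sqrt{k/a}$, all documents of a topic have the same embedding. No decoder succeeds on more than a $1/n$ fraction of the queries.*
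- *(ii) If $\sqrt{k/a}<\kappa<\sqrt k$, dense retrieval has Recall@$K$ equal to $a/k$ on every query, for every $k\le K\le n$. The NNN decoder (3) has support exactly $S$ on every query.*
- *(iii) If $\sqrt k<\kappa<\sqrt k+\sqrt{k/a}$, both decoders succeed on every query.*

*In (ii) and (iii), $\lambda_1$ may be any fixed number in $(0,1/\sqrt k)$, and $\lambda_2\ge0$ any fixed number that is small enough in terms of $a,k,\kappa,\lambda_1$.*

*Proof outline of Theorem 1.* By (2), the line $m(v)+tv$ passes through $c_S$. Retrievability makes $c_S$ a vertex of the polytope $U\Delta_k$, so the line must enter or leave the polytope there. Each of (a)–(c) forces it to leave. ∎

*Proof outline of Theorem 2.* Replacing one relevant document moves the centroid by $O(1/k)$, yet such a replacement can reverse the order of any two documents. This forces the vector $c_S-m(v)$ to have inner product $O(1/k)$ with every centered document.

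Suppose that one document were correlated with many others. We select $S$ mostly from those others, and use two sampling arguments to show that successful retrieval keeps $p(v)$ nearly uniform. Then $m(v)$ cannot cancel the correlation carried by $c_S$, which is a contradiction. The Gram matrix is therefore nearly diagonal, and so has large rank. ∎

*Proof outline of Theorem 4.* We solve a convex problem for one query and certify by a trace inequality that it gives the global optimum. As $n\to\infty$, that problem has four variables and an explicit solution. We read off the ranking from this solution and check the KKT conditions of (3). ∎

### 2.3 Discussion of the results

**A mechanism for the gap.** Put $r=\pi_S-p(v)$. Equation (2) gives $\mu\,U^\top v=U^\top Ur$. The vector $r$ is negative on every irrelevant document. When all softmax weights are below $1/k$, it is positive on every relevant one. Dense retrieval sees $r$ only after multiplication by the Gram matrix, which spreads the weight of a relevant document to similar documents. Joint decoding reverses this spreading.

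In Theorem 4, the similarity is created by training. Documents that are often relevant together move together, and the main topic then crowds the side topics out of the ranking. This happens already for $k=3$ and $a=2$.

**Dominance without tuning.** Okajima et al. name the per-query choice of hyperparameters as a limitation of their guarantee. On trained queries, Theorem 1(a) removes it: one fixed program succeeds wherever dense retrieval does.

**The cost in dimension.** Under the hypotheses of Theorem 2, the results compare as follows.

| Query embeddings | Decoder | Dimension for all $k$-sets |
|---|---|---|
| Freely chosen | Inner product | $2k$ (Wang et al., 2026) |
| Trained | Inner product | Between $ck^2\log N/\log k$ and $Ck^2\log N$ |
| Trained | Centered | At most $2k$ |

## 3 Centered decoding: inference and training

### 3.1 Inference

Computing $m(v)$ takes $O(dN)$ operations and uses the temperature from training. Program (4) then has $d+1$ equality constraints.

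The decoder needs $k$ only for the cap. If $S$ is a face with affinely independent documents, the cap can be dropped, and the program finds the number of relevant documents as well (Appendix A.1).

### 3.2 Imperfect training

An actual encoder minimizes the loss only approximately. For a tolerance $\xi\ge0$, we relax (4) to
$$\text{maximize } t\quad\text{subject to}\quad\|Uw-m(v)-tv\|\le\xi,\quad w\in\Delta_k,\quad t\ge0,\tag{5}$$
and return the $k$ largest weights.

**Theorem 5.** *Let $\beta\ge2$. Let $v$ lie in the unit ball, with $\ell_S(v)$ within $\varepsilon$ of the minimum over that ball. Assume one of the following:*

- *$S$ is a face with margin $\gamma$, and $\sum_{i\in S}p_i(v)\le1/2$;*
- *$S$ is retrievable with margin $\gamma$, and $\max_jp_j(v)\le1/(2k)$.*

*If $2\sqrt\varepsilon\le\xi<\gamma/4$, then (5) has recall at least $1-4\xi/\gamma$. With $\xi=2\sqrt\varepsilon$, recovery is exact when $\varepsilon<\gamma^2/(64k^2)$.*

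On the index of Proposition 3(b), under the first assumption, an excess loss of $c/k^3$ therefore suffices for exact recovery in dimension $O(k\log(eN/k))$.

## 4 Conclusion

An InfoNCE-optimal query determines a line through the centroid of its relevant documents. Non-negative decoding recovers retrievable sets from this line, even when inner-product scoring ranks them wrongly. The resulting gap is nearly quadratic in dimension in the setting of Theorem 2, and it survives unlimited dimension and exact end-to-end training in the setting of Theorem 4. Gains from NNN decoding on frozen embeddings therefore need not vanish as training improves.

**Limitations and future directions.** We analyze free embeddings and the full softmax, whereas Okajima et al. train neural encoders with in-batch negatives. We report no experiments, and we do not claim that this mechanism accounts for all of their gains.

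Theorem 2 is a worst-case statement with large constants. The index of Proposition 3(a) is poorly conditioned, and we do not show that joint training in low dimension finds an index with the properties in (a) or (b). Theorem 4 concerns one symmetric model. Extending it to general relevance distributions, and extending Theorem 1 to small batches, remain open.

## A Proofs

**Setup.** Let $h$ be a witness for $S$ with margin $\gamma$. For a probability vector $w$,
$$h^\top(c_S-Uw)=\sum_{i\in S}\Big(\frac1k-w_i\Big)h^\top u_i-\sum_{j\notin S}w_j\,h^\top u_j .$$
The coefficients in each sum add up to $w(S^c)$. The first sum is at least $w(S^c)\min_{i\in S}h^\top u_i$ if its coefficients are non-negative, or if its scores are all equal. Hence
$$h^\top(c_S-Uw)\ge\gamma\,w(S^c)\tag{6}$$
for every $w\in\Delta_k$. If $h$ witnesses a face, then (6) holds for every probability vector $w$.

### A.1 Proof of Theorem 1

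We have $v\ne0$. Otherwise (2) gives $c_S=\bar u$, which contradicts (6) for uniform $w$. The feasible set of (4) is therefore compact, and by (2) it contains $(t,w)=(\mu,\pi_S)$.

For any feasible $(t,w)$ and any witness $h$, (2) and (6) give
$$\gamma\,w(S^c)\le h^\top(c_S-Uw)=(\mu-t)\,h^\top v.\tag{7}$$
Suppose that $h^\top v\ge0$. Every maximizer has $t\ge\mu$, so $w(S^c)=0$, and the cap forces $w=\pi_S$. If $h^\top v\le0$, the same argument applies to every minimizer. This proves the last assertion.

In case (a), take $h=v/\|v\|$. In case (b), take a witness of the face, and in case (c) take any witness. In both of these cases (6) applies to $w=p(v)$, which has full support. Thus $\mu h^\top v=h^\top(c_S-m(v))>0$, and so $h^\top v>0$. ∎

For a face, (7) also holds without the cap, and it gives $w(S^c)=0$ and $t=\mu$ at every maximizer. Then $Uw=c_S$, and affine independence gives $w=\pi_S$. This proves the claim in Section 3.1.

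### A.2 Proof of Theorem 2

Put $x_j=u_j-\bar u$ and $\eta=\beta/\sqrt k\le1/1400$. For each $S$, fix a trained $v_S$ on which dense retrieval succeeds, and put $z_S=c_S-m(v_S)$.

We use the variance bound for sampling without replacement. If $B$ is a uniformly random subset of $A$ of a given size, then
$$\mathbb E\|c_B-c_A\|^2\le\frac{1-\|c_A\|^2}{|B|}.\tag{8}$$

**Step 1: $|x_j^\top z_S|\le8/k$ for all $S$ and $j$.** This is a stability argument in the style of Bousquet and Elisseeff (2002). Fix $i\ne l$. Changing at most one element of $S$ gives a $k$-set $S'$ that contains $l$ and omits $i$. Let $(v,\mu)$ and $(v',\mu')$ be the chosen solutions of (2) for $S$ and $S'$.

The map $m$ is the gradient of a convex function, so $(m(v)-m(v'))^\top(v-v')\ge0$. A positive multiplier in (2) forces unit norm, so
$$\mu'v'^\top(v'-v)\ge0,\qquad \mu v^\top(v-v')\ge\tfrac\mu2\|v-v'\|^2 .$$
Subtracting the two instances of (2) now gives $(c_S-c_{S'})^\top(v-v')\ge\frac\mu2\|v-v'\|^2$. Since $\|c_S-c_{S'}\|\le2/k$, we obtain $\mu\|v-v'\|\le4/k$.

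Success for $S'$ gives $(u_i-u_l)^\top v'<0$. Therefore
$$(u_i-u_l)^\top z_S\le\mu\,(u_i-u_l)^\top(v-v')\le8/k .$$
This holds for all ordered pairs. Averaging over either index proves the claim.

**Step 2: for each $j$, at most $4k\log_2k$ indices $l$ have $|x_j^\top x_l|>30/k$.** Put $y_l=x_j^\top x_l$, so that $\sum_ly_l=0$ and $|y_l|\le4$. Sort the indices with $|y_l|>30/k$ into classes by the sign of $y_l$ and by the integer $i\ge1$ for which
$$2^{i-1}\cdot 30/k<|y_l|\le2^i\cdot30/k .$$
There are at most $2\log_2k$ classes. It suffices to show that each has fewer than $2k$ elements.

Suppose otherwise. Among the classes with at least $2k$ elements, choose one with the largest $i$. Let $A$ consist of $2k$ of its elements, and put $Q=2^i\cdot30/k\ge60/k$. Replacing $y$ by $-y$ if necessary, we have $y_l>Q/2$ on $A$. By the choice of $i$, the set $E=\{l:|y_l|>Q\}$ has at most $4k\log_2k$ elements.

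*Choice of $S$.* Since $N\ge k^4$, the mean of $x_l$ over the complement of $A\cup E$ has norm at most
$$\frac{2|A\cup E|}{N-|A\cup E|}\le\frac{0.8}{\sqrt k}.$$
By (8), this complement contains a set $R$ of size $\lceil k/10\rceil\le0.15k$ with $\|c_R-\bar u\|\le4/\sqrt k$.

Again by (8), there is $T\subset A$ of size $k-|R|$ with $\|c_T-c_A\|\le|T|^{-1/2}$. Then
$$\|c_T-c_{A\setminus T}\|=\frac{|A|}{|A\setminus T|}\,\|c_T-c_A\|\le\frac3{\sqrt k}.$$
Let $S=T\cup R$, $v=v_S$ and $p=p(v)$.

*The softmax is nearly uniform.* Success implies that every $l\notin S$ satisfies
$$x_l^\top v\le(c_R-\bar u)^\top v\le4/\sqrt k.\tag{9}$$
This applies to $A\setminus T$, so $(c_T-\bar u)^\top v\le7/\sqrt k$. Hence $(c_S-\bar u)^\top v\le7/\sqrt k$.

Jensen's inequality gives $Z:=\frac1N\sum_le^{\beta x_l^\top v}\ge1$, and (2) gives $m(v)^\top v\le c_S^\top v$. Thus
$$\mathrm{KL}(p\,\|\,\mathbf 1/N)=\beta(m(v)-\bar u)^\top v-\log Z\le7\eta .$$
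By Pinsker's inequality, $\|p-\mathbf 1/N\|_1\le\sqrt{14\eta}\le0.1$. Since $E$ is disjoint from $S$, (9) also gives $p_l\le e^{4\eta}/N\le2/N$ on $E$.

*The contradiction.* Splitting the sum over $E$ and its complement,
$$\sum_lp_ly_l=\sum_l\Big(p_l-\frac1N\Big)y_l\le0.1Q+\frac{4|E|}N\le0.1Q+\frac1k .$$
On the other hand,
$$\frac1k\sum_{l\in S}y_l\ge0.85\cdot\frac Q2-0.15Q=0.275Q .$$
Therefore $|x_j^\top z_S|\ge0.175Q-1/k\ge9.5/k$, contradicting Step 1.

**Step 3: rank.** We use Theorem 9.3 of Alon (2003). If an $s\times s$ real matrix has unit diagonal and off-diagonal entries at most $\epsilon$ in absolute value, where $s^{-1/2}<\epsilon<1/2$, then its rank is at least $c\log s/(\epsilon^2\log(1/\epsilon))$.

Join $j\ne l$ by an edge when $|x_j^\top x_l|>30/k$. By Step 2, this graph has an independent set of size
$$s\ge\frac N{4k\log_2k+1}\ge\sqrt N\ge k^2 .$$
Since $\|x_j\|\ge0.1$, the Gram matrix of the vectors $x_j/\|x_j\|$ in this set satisfies the hypothesis with $\epsilon=3000/k$. Its rank is at most $d$, which proves the bound.

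**Step 4: the jointly trained index.** Let $\Gamma(U)=\log N-\mathbb E_S\min_v\ell_S(v)$, with $S$ uniform over $k$-sets. Jensen's inequality and (8) give
$$\Gamma(U)\le\beta\,\mathbb E\|c_S-\bar u\|\le\eta\sqrt{1-\|\bar u\|^2}.$$

For comparison, draw an index with independent uniform entries $\pm d^{-1/2}$. Use the unit query $v=\operatorname{sign}(c_S)/\sqrt d$, with ties broken independently at random. Each score $u_j^\top v$ is an average of $d$ independent signs. Its mean is $0$ for $j\notin S$. For $j\in S$, its mean is $\delta=\mathbb E|X|/k$, where $X$ is a sum of $k$ independent uniform signs.

From $\mathbb EX^2=k$, $\mathbb EX^4\le3k^2$ and Hölder's inequality, we get $(3k)^{-1/2}\le\delta\le k^{-1/2}$. By Hoeffding's lemma and Jensen's inequality, when $d\ge k$,
$$\mathbb E\,\Gamma\ge\beta\delta-\frac{\beta^2}{2d}-\frac kN(e^\eta-1)\ge\frac\eta2 .$$
Every optimal index therefore has $1-\|\bar u\|^2\ge1/4$, and so $\|\bar u\|<0.9$. ∎

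**Training on the sphere.** Step 4 is unchanged if queries are restricted to unit norm. Suppose that dense retrieval succeeds on a minimizer over the sphere for every $S$. Then every $k$-set is retrievable. We may assume $N\ge k+d+1$, since otherwise the bound is immediate.

Suppose that $c_S=m(v)$ for some $S$ and $v$, and let $A\subseteq S$ be the set on which $\pi_S-p(v)$ is positive. The convex hull of the documents in $A$ then meets the convex hull of the remaining documents. By Carathéodory's theorem, it meets the hull of a set $B$ of at most $d+1$ of them. A $k$-set containing $A$ and avoiding $B$ is not retrievable, which is a contradiction.

Thus $\ell_S$ has no stationary point, and its minimizers over the ball and over the sphere coincide.

### A.3 Proof of Proposition 3

(a) We use the classical trigonometric moment curve. Put $\omega_j=2\pi j/N$ and
$$u_j=k^{-1/2}(\cos\omega_j,\sin\omega_j,\dots,\cos k\omega_j,\sin k\omega_j).$$
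These unit vectors have mean zero. The trigonometric polynomial $-\prod_{i\in S}(1-\cos(\omega-\omega_i))$ has degree $k$, so its value at $\omega_j$ is an affine function of $u_j$. It vanishes on $S$ and is negative at every other document.

(b) Theorems 6.13 and 9.2 of Foucart and Rauhut (2013) provide a matrix with entries $\pm d^{-1/2}$ and $d\le Ck\log(eN/k)$, and absolute constants $\rho<1$ and $C'$, such that
$$\|r_S\|\le\frac\rho{\sqrt k}\|r_{S^c}\|_1+C'\|Ur\|\qquad\text{for all }r\in\mathbb R^N\text{ and }|S|\le k .$$
Here $r_S$ is the restriction of $r$ to $S$.

Apply this when the entries of $r_S$ sum to one and $-r_{S^c}$ is a probability vector. Then $\|r_S\|\ge k^{-1/2}$, so $\|Ur\|\ge\gamma:=(1-\rho)/(C'\sqrt k)$. The affine hull of the relevant documents is therefore at distance at least $\gamma$ from the convex hull of the others. A separating unit vector $h$ witnesses a face with margin $\gamma$.

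Now let $\beta\ge\gamma^{-1}\log(2N)$ and let $v$ be trained for $S$. Then
$$\mathrm{KL}(\pi_S\,\|\,p(v))=\ell_S(v)-\log k\le\ell_S(h)-\log k\le\frac Nke^{-\beta\gamma}\le\frac1{2k}.$$
If $p_j\ge p_i$ for some $i\in S$ and $j\notin S$, the chain rule bounds this divergence below by $\frac1k\log\frac{p_i+p_j}{p_i}\ge\frac{\log2}k$. This is a contradiction.

(c) Random sign vectors, Hoeffding's inequality and a union bound give an index with $d\le Ck^2\log N$ and $|u_i^\top u_j|\le1/(5k)$ for $i\ne j$. Let $v$ be trained and put $r=\pi_S-p(v)$, so that $\|r\|_1\le2$. If $u_j^\top v\ge u_i^\top v$ for some $i\in S$ and $j\notin S$, then $p_j\ge p_i$, and (2) gives
$$0\ge(u_i-u_j)^\top Ur\ge r_i-r_j-\frac4{5k}\ge\frac1{5k}.$$
This is a contradiction. ∎

### A.4 Proof of Theorem 4

Let $\tau(j)$ be the topic of document $j$. The symmetries of the model permute the topics, and permute the documents within each topic. They act transitively on the queries.

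**Step 1: a convex problem for one query.** Write a sum-zero logit vector $\theta\in\mathbb R^N$ as $\theta_j=g_{\tau(j)}+f_j$, where $g\in\mathbb R^n$ sums to zero and $f$ sums to zero within each topic. Put $\beta'=\beta\sqrt{n/(n-1)}$. Let $\theta^S$ minimize
$$L_S(\theta)=-\pi_S^\top\theta+\log\sum_je^{\theta_j}\qquad\text{subject to}\qquad\|g\|+\|f\|\le\beta'.\tag{10}$$
The function $L_S$ is strictly convex on sum-zero vectors. The minimizer is therefore unique, and the map $S\mapsto\theta^S$ commutes with the symmetries. From now on, $g$ and $f$ denote the parts of $\theta^S$.

Let $r^S=-\nabla L_S(\theta^S)=\pi_S-\operatorname{softmax}(\theta^S)$, which is nonzero. Let $r^{\rm top}\in\mathbb R^n$ collect its sums over topics, and put $r^{\rm doc}_j=r^S_j-r^{\rm top}_{\tau(j)}/n$. Define
$$\nu=\max\{\|r^{\rm top}\|,\|r^{\rm doc}\|\}>0 .$$
By optimality, $\theta^S$ maximizes $\theta\mapsto(r^S)^\top\theta$ over the feasible set. Thus
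$$(r^S)^\top\theta^S=(r^{\rm top})^\top g+(r^{\rm doc})^\top f=\beta'\nu .$$
It follows that $\|g\|+\|f\|=\beta'$, and that
$$r^{\rm top}=\nu\,\frac g{\|g\|}\ \text{ if }g\ne0,\qquad r^{\rm doc}=\nu\,\frac f{\|f\|}\ \text{ if }f\ne0.\tag{11}$$

**Step 2: an embedding with these logits.** Put $\alpha=\|g\|/\beta'$, which does not depend on $S$. Let $\mathbf 1_\tau\in\mathbb R^N$ be the indicator of topic $\tau$, and define the unit vectors
$$\phi_\tau=\sqrt{\tfrac n{n-1}}\,(e_\tau-\mathbf 1/n)\in\mathbb R^n,\qquad\psi_j=\sqrt{\tfrac n{n-1}}\,(e_j-\mathbf 1_{\tau(j)}/n)\in\mathbb R^N .$$
Set
$$u_j=\big(\sqrt\alpha\,\phi_{\tau(j)},\ \sqrt{1-\alpha}\,\psi_j\big),\qquad v_S=\Big(\sqrt\alpha\,\frac g{\|g\|},\ \sqrt{1-\alpha}\,\frac f{\|f\|}\Big),\tag{12}$$
where a block with coefficient zero is zero. These are unit vectors in a space of dimension at most $N-1$, and $\beta U^\top v_S=\theta^S$.

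**Step 3: global optimality and uniqueness.** Let $M=\mathbb E_S[r^S(r^S)^\top]$. By symmetry, $M$ is a linear combination of the identity, the same-topic indicator matrix and the all-ones matrix. It is therefore scalar on each of three subspaces: constant vectors, sum-zero vectors that are constant on topics, and vectors with zero sum in each topic. Taking traces on these subspaces gives the eigenvalues
$$0,\qquad\frac{\|r^{\rm top}\|^2}{n(n-1)},\qquad\frac{\|r^{\rm doc}\|^2}{n(n-1)} .$$

Consider any embedding, with Gram matrix $G=U^\top U$ and logits $\tilde\theta^S=\beta U^\top v_S$. Then
$$\mathbb E\,(r^S)^\top\tilde\theta^S\le\beta\,\mathbb E\|Ur^S\|\le\beta\sqrt{\operatorname{tr}(GM)}\le\beta\sqrt{N\|M\|}=\beta'\nu.\tag{13}$$
By convexity,
$$L_S(\tilde\theta^S)\ge L_S(\theta^S)-(r^S)^\top(\tilde\theta^S-\theta^S),$$
with equality only if $\tilde\theta^S-\theta^S$ is a constant vector. Averaging over $S$ and using (13) shows that (12) is a global minimizer.

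Any other global minimizer attains equality throughout. The last inequality in (13) then puts the range of $G$ inside the top eigenspace of $M$, and hence inside $\operatorname{span}\{r^S\}\subseteq\mathbf 1^\perp$. So $U\mathbf 1=0$, and $\tilde\theta^S=\theta^S$.

The first two inequalities in (13) give $\|Ur^S\|=\beta'\nu/\beta$ and $v_S=Ur^S/\|Ur^S\|$. Therefore $Gr^S=(\beta'\nu/\beta^2)\,\theta^S$. This determines $G$ on $\operatorname{span}\{r^S\}$, and $G$ vanishes on the orthogonal complement.

Every global minimizer is thus an orthogonal image of (12). Since (12) consists of unit vectors, training on the sphere has the same minimizers.

**Step 4: the limit $n\to\infty$.** By uniqueness, $\theta^S$ is constant on five classes of documents. Up to an additive constant, write $\theta^S/\log n$ as follows.

| Main topic, relevant | Main topic, irrelevant | Side topic, relevant | Side topic, irrelevant | Other topics |
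|---|---|---|---|---|
| $x+b_1$ | $x$ | $y+b_2$ | $y$ | $0$ |

The constraint in (10) keeps these four parameters bounded. Uniformly on bounded sets,
$$\frac{\|g\|}{\log n}\to\rho_1:=\sqrt{x^2+(k-a)y^2},\qquad\frac{\|f\|}{\log n}\to\rho_2:=\sqrt{ab_1^2+(k-a)b_2^2},$$
$$\frac{L_S}{\log n}\to F:=\max\{2,\,1+x,\,1+y,\,x+b_1,\,y+b_2\}-\frac{a(x+b_1)+(k-a)(y+b_2)}k .$$
A point with $\rho_1+\rho_2<\kappa$ is feasible in (10) for all large $n$. Every limit point of the optimal parameters therefore minimizes $F$ subject to $\rho_1+\rho_2\le\kappa$.

For $\zeta\in[\sqrt a,a]$, put $P=(a-\zeta)/k\in[0,1)$ and $\nu_\zeta=\sqrt{\zeta^2+k-a}\,/k\ge k^{-1/2}$. The maximum in $F$ is at least $2(1-P)+P(1+x)$. The Cauchy–Schwarz inequality then gives
$$\begin{aligned}F&\ge2-P-\frac{\zeta x+(k-a)y}k-\frac{ab_1+(k-a)b_2}k\\&\ge2-P-\nu_\zeta\rho_1-\frac{\rho_2}{\sqrt k}\ \ge\ 2-P-\nu_\zeta\kappa.\end{aligned}\tag{14}$$

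*Case $\kappa<\sqrt{k/a}$.* Choose the largest $\zeta\in[\sqrt a,a]$ with $\sqrt{1+(k-a)/\zeta^2}\ge\kappa$. Then $\zeta>\sqrt a$, so $\nu_\zeta>k^{-1/2}$. Equality in (14) forces
$$b_1=b_2=0,\qquad y=\frac{\kappa}{\sqrt{\zeta^2+k-a}},\qquad x=\zeta y .$$
At this point $y<x\le1$, and either $x=1$ or $P=0$, so equality does hold. The optimal parameters converge to this point.

The softmax mass of each side topic consequently tends to zero, and so does the largest softmax weight. Hence $r^{\rm top}\to1/k$ on a side topic, and $\|r^{\rm doc}\|\to k^{-1/2}$. Also $g/\|g\|\to y/\kappa$ on a side topic, so (11) gives
$$\nu\to\frac{\kappa}{ky}=\nu_\zeta>k^{-1/2}.$$
For large $n$ we have $\|r^{\rm doc}\|<\nu$, and (11) forces $f=0$.

Thus $\alpha=1$ in (12). Documents of a topic coincide, and $v_S$ depends only on the main and side topics of $S$. At least $n$ relevant sets share each query vector, which proves (i).

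*Case $\sqrt{k/a}<\kappa<\sqrt k+\sqrt{k/a}$.* Take $\zeta=\sqrt a$, so that $0<P<1$. Equality in (14) forces
$$x=1,\qquad y=\frac1{\sqrt a},\qquad b_1=b_2=b:=\frac{\kappa-\sqrt{k/a}}{\sqrt k}\in(0,1).$$
Equality does hold at this point, so the optimal parameters converge to it.

The relevant documents of the main topic rank first. The relevant documents of the side topics have limiting value $y+b=\kappa/\sqrt k$. The best irrelevant documents are those of the main topic, with limiting value $1$. If $\kappa<\sqrt k$, the main topic therefore fills the first $n$ ranks. If $\kappa>\sqrt k$, the first $k$ ranks are exactly $S$. This proves the claims about dense retrieval in (ii) and (iii).

**Step 5: the NNN decoder.** In the second case, let $\alpha$ now denote its limit $\sqrt{k/a}/\kappa\in(0,1)$. By (12), inner products of distinct documents tend to $\alpha$ within a topic and to $0$ across topics.

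The scores $u_j^\top v_S=\theta^S_j/\beta$ also converge. For irrelevant documents, the limits are $\alpha\sqrt{a/k}$ in the main topic, $\alpha/\sqrt k$ in a side topic, and $0$ elsewhere. A relevant document scores $(1-\alpha)/\sqrt k$ more than an irrelevant document of its topic.

As in Okajima et al. (2026), we solve the KKT equations on $S$ and check the remaining inequalities. Let $U_S$ consist of the columns of $U$ in $S$. Set $w=0$ outside $S$, and on $S$ set
$$w_S=(U_S^\top U_S+\lambda_2I)^{-1}(U_S^\top v_S-\lambda_1\mathbf 1).$$
For $\lambda_2=0$, the limiting weights are
$$w_{\rm side}=\frac1{\sqrt k}-\lambda_1,\qquad w_{\rm main}=\frac{(\alpha\sqrt a+1-\alpha)/\sqrt k-\lambda_1}{1+(a-1)\alpha}.$$
Both lie in $(0,k^{-1/2})$, because $0<\lambda_1<k^{-1/2}$ and $1<\sqrt a<a$.

Let $j\notin S$ share a topic with some $i\in S$. Subtracting the equation for $i$ gives, in the limit,
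$$u_j^\top(v_S-Uw)=\lambda_1-(1-\alpha)\big(k^{-1/2}-w_i\big)<\lambda_1 .$$
For every other $j\notin S$, the limit is $0<\lambda_1$.

These are finitely many strict inequalities. They depend continuously on $\lambda_2$, on the two off-diagonal Gram values and on the five scores. They therefore hold for all large $n$ and all small $\lambda_2\ge0$, so $w$ minimizes (3).

The strict inequalities force every minimizer to be supported in $S$, and $U_S^\top U_S$ is nonsingular because $\alpha<1$. The minimizer is thus unique, with support exactly $S$. ∎

### A.5 Proof of Theorem 5

Let $v^\star$ be trained for $S$, with multiplier $\mu$ in (2). Since $\|c_S-m(v^\star)\|\le2$, we have $\mu\le2\le\beta$. The Bregman divergence of log-sum-exp is a KL divergence, so
$$\ell_S(v)-\ell_S(v^\star)=\varepsilon_1+\varepsilon_2,$$
where
$$\varepsilon_1=\beta\mu\,v^{\star\top}(v^\star-v),\qquad\varepsilon_2=\mathrm{KL}(p(v^\star)\,\|\,p(v)).$$

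We have $\varepsilon_1\ge\beta\mu\|v-v^\star\|^2/2$, and hence $\mu\|v-v^\star\|\le\sqrt{2\varepsilon_1}$. Pinsker's inequality gives $\|m(v)-m(v^\star)\|\le\sqrt{2\varepsilon_2}$. Therefore
$$\|c_S-m(v)-\mu v\|\le\sqrt{2\varepsilon_1}+\sqrt{2\varepsilon_2}\le2\sqrt\varepsilon\le\xi,$$
and $(\mu,\pi_S)$ is feasible in (5).

Let $h$ be the witness in the assumption. In either case, (6) applies to $p(v)$ and gives $h^\top(c_S-m(v))\ge\gamma/2$. Thus $\mu h^\top v\ge\gamma/2-\xi>0$. In particular $h^\top v>0$, and (5) has a compact feasible set. Every optimum $(t,w)$ has $t\ge\mu$, so (6) gives
$$\gamma\,w(S^c)\le h^\top(c_S-Uw)\le2\xi+(\mu-t)\,h^\top v\le2\xi .$$

Suppose that the $k$ largest weights miss $q$ relevant documents. Pair each missed document $i$ with a distinct selected irrelevant document $j$. Since $w_j\ge w_i$, each pair satisfies $(1/k-w_i)+w_j\ge1/k$. Summing over the pairs gives
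$$\frac qk\le2\,w(S^c)\le\frac{4\xi}\gamma .$$
This is the recall bound. If $\xi=2\sqrt\varepsilon$ and $\varepsilon<\gamma^2/(64k^2)$, then $q<1$, and recovery is exact. ∎
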